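\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\reg}{\mathsf{reg}}
\newcommand{\rate}{\mathsf{rate}}
\newcommand{\cD}{c\text{-}\mathfrak{D}_{\U}}
\newcommand{\pt}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\title{On the Impossibility of Characterizing\\ Computable Robust PAC Learning}
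\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gourdeau, Lechner and Urner (2024) introduced robust computable PAC (robust CPAC) learning and showed that the computable robust shattering dimension does not characterize it. We prove that no dimension can, in two precise senses. For one fixed decidable perturbation type, learnable classes of VC dimension one can force every computable agnostic learner, proper or not, to have arbitrarily fast-growing sample complexity. Hence no dimension bounds the sample complexity. For the same perturbation type, learnability is $\Sigma_5$-complete, whereas the finiteness of an effective dimension of the usual kind is a $\Sigma_3$ condition. Hence no such dimension decides learnability, even qualitatively. Both results also hold in the realizable setting for a recursively enumerable perturbation type, so computable weak learners cannot always be boosted. We complement this with a dimension that does characterize the realizable setting for decidable perturbation types, and the agnostic setting when one can also decide whether two perturbation sets overlap. Finally, every CPAC learnable class is robustly CPAC learnable against $\ell_p$ balls.
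\end{abstract}

\section{Introduction}

A model of learning is usually considered understood once a dimension is known to characterize it. For binary classification this is the VC dimension. The characterization survives the requirement that learners be algorithms: a class is computably PAC (CPAC) learnable if and only if its effective VC dimension is finite, and it is then learnable from $O(1/\epsilon^2)$ examples \citep{ste22,dkrs23}. A characterization also survives the requirement of adversarial robustness, where a dimension based on the one-inclusion graph determines learnability and gives the usual rates up to logarithmic factors \citep{mhs22}.

\citet{glu24} were the first to impose both requirements together. They proved that a class can meet each of them separately without being robustly CPAC learnable. In search of a characterization, they defined the computable robust shattering dimension, and found that its finiteness is necessary but not sufficient. This left open what the right dimension is.

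We show that there is none. There is a single decidable perturbation type for which agnostic robust CPAC learning behaves as follows. All the statements concern improper learners, and classes that have VC dimension one and are robustly learnable from $O(1/\epsilon^2)$ examples when computability is ignored.
\begin{itemize}
\item A learnable class can require computable learners to use arbitrarily many examples as a function of $1/\epsilon$. Even with a computable ERM, the number may exceed every computable bound (Theorem~\ref{thm:rates}). So no parameter of the class, however defined, bounds the sample complexity (Corollary~\ref{cor:quant}).
\item For every $\epsilon>0$, some class is computably learnable to accuracy $\epsilon$ but is not computably learnable (Theorem~\ref{thm:rates}).
\item Learnability is $\Sigma_5$-complete (Theorem~\ref{thm:sigma5}): none of the five alternating quantifiers in its definition can be removed. This excludes the dimensions defined by computable witnesses, including those that would say nothing about rates (Corollary~\ref{cor:qual}).
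\end{itemize}
The same statements hold in the realizable setting for a recursively enumerable perturbation type.

We also show that in each setting a dimension exists under the next stronger assumption on the perturbation type (Theorem~\ref{thm:positive}). Table~\ref{tab} summarizes the resulting picture. Its first row includes $\ell_p$ balls, for which CPAC learnability implies robust CPAC learnability (Proposition~\ref{prop:balls}).

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
Perturbation type & Realizable & Agnostic\\ \hline
decidable, with decidable overlaps & dimension, $\Sigma_3$ & dimension, $\Sigma_3$\\
decidable & dimension, $\Sigma_3$ & none, $\Sigma_5$-complete\\
recursively enumerable & none, $\Sigma_5$-complete & none, $\Sigma_5$-complete
\end{tabular}
\caption{Whether a dimension characterizes robust CPAC learnability, and the arithmetical complexity of learnability. Positive entries hold for every perturbation type in the row, negative entries for some.}
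\label{tab}
\end{table}

A diagonal argument normally defeats every computable learner outright. Our results need one that makes every computable learner lose about $1/k$, while a single learner loses no more than that on \emph{any} distribution. The obstacle is that the distribution is free to concentrate on the hard part of a construction. Our main technical contribution is a pair of finite games in which concentrating the distribution does not increase the loss.

\subsection{Related Work}

\paragraph{Computable Learning.}
CPAC learning is due to \citet{aablu20} and was characterized by \citet{ste22} and \citet{dkrs23}. The latter show that computable improper learners can always be taken to have polynomial sample complexity, while \emph{proper} ones may need uncomputably many examples. Their example for proper learners uses the fact that giving up the lightest of $k$ points costs at most $1/k$. Our agnostic game uses the same device. Effective dimensions have since been studied for multiclass learning \citep{glu25} and online learning \citep{dks24}. The last work, like \citet{glu24}, shows that one particular dimension fails.

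\paragraph{Robust Learning.}
\citet{mhs19} proved that VC classes are robustly learnable, and the optimal rates were recently determined \citep{mon26,hs26}. These learners rely on robust empirical risk minimization, which need not be computable. The dimension in Section~\ref{sec:warm} is a computable counterpart of that of \citet{mhs22}. Weighted Majority was used for robust learning by \citet{mhs21}, with an attack oracle that our learners do not have. Our games are finite learning problems with an uncertain perturbation type, a setting studied by \citet{lpu23}.

\paragraph{Limits of Characterization.}
\citet{bhmsy19} gave a learning problem with no dimension of finite character. \citet{lb23} observed that arbitrarily slow rates exclude every dimension that bounds the sample complexity, and applied this to distribution learning and other tasks. Corollary~\ref{cor:quant} is their argument applied to Theorem~\ref{thm:rates}. Their construction for distribution learning fixes the mass of the hard region, which is impossible in a distribution-free problem. Learnability has been placed in the arithmetical hierarchy by \citet{cal15} for PAC learning and by \citet{ber14} for inductive inference, where behaviorally correct learning is also $\Sigma_5$-complete.

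\section{Problem Set-up}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The label set is $\Y=\{0,1\}$. The domain $\X$ is $\N$, or a set computably identified with it. Classes $\HH\subseteq\Y^\X$ are nonempty. For a sample $S$, we obtain $S_{-i}$ by deleting entry $i$.

\paragraph{Adversarial robustness.}
A \emph{perturbation type} is a map $\U:\X\to2^\X$ with $x\in\U(x)$. The robust loss and risk are
\[
\ell^\U(h,x,y)=\mathbf 1[\exists z\in\U(x):h(z)\ne y],\qquad
\R_\U(h;D)=\E_{(x,y)\sim D}\,\ell^\U(h,x,y).
\]
A sample is \emph{robustly realizable} if some $h\in\HH$ has robust loss $0$ on all its entries. A distribution is robustly realizable if $\inf_{h\in\HH}\R_\U(h;D)=0$. As $\X$ is countable, every sample from the support of such a distribution is robustly realizable.

Following \citet{glu24}, $\U$ is \emph{decidably representable} (DR) if the relation $z\in\U(x)$ is decidable, and \emph{recursively enumerably representable} (RER) if it is recursively enumerable. We say that $\U$ has \emph{decidable overlaps} if it is DR and the relation $\U(x)\cap\U(x')\neq\emptyset$ is decidable. Closed $\ell_p$ balls of a fixed rational radius in $\mathbb Q^r$, for $p\in\{1,2,\dots,\infty\}$, have decidable overlaps: two of them meet exactly when both contain the midpoint of their centers.

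\paragraph{Computable robust learnability.}
A \emph{computable learner} is a total computable function $\A:(\X\times\Y)^*\times\X\to\Y$. Its predictor on the sample $S$ is $\A(S)=\A(S,\cdot)$, which need not lie in $\HH$. As in \citet{ste22} and \citet{dkrs23}, learners halt on all samples (but see Remark~\ref{rem:partial}). The \emph{rate} of $\A$ is
\[
\rate_\A(m)=\sup_D\ \E_{S\sim D^m}\Big(\R_\U(\A(S);D)-\inf_{h\in\HH}\R_\U(h;D)\Big)_+ .
\]
Here $D$ ranges over all distributions in the agnostic setting, and over the robustly realizable ones in the realizable setting. The \emph{sample complexity} $m_\A(\epsilon)$ is the least $m_0$ such that $\rate_\A(m)\le\epsilon$ for all $m\ge m_0$.

\begin{definition}[Robust CPAC learnability]
A class is \emph{$\U$-robustly CPAC learnable} in a given setting if some computable learner has $\rate_\A(m)\to0$.
\end{definition}

This is equivalent to the $(\epsilon,\delta)$ formulation of \citet{glu24}, since the PAC sample complexity satisfies $m_\A(\epsilon+\delta)\le m(\epsilon,\delta)\le m_\A(\epsilon\delta)$.

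\paragraph{Computability.}
An \emph{index} of a class $\HH$ is a program for a total function $\varphi:\N\times\X\to\Y$ with $\HH=\{\varphi(i,\cdot):i\in\N\}$. A predicate is $\Sigma_n$ if it can be written with $n$ alternating blocks of quantifiers, the first existential, followed by a decidable condition. It is $\Pi_n$ if its negation is $\Sigma_n$. We use three standard facts \citep{soa87}: these classes are closed under bounded quantifiers, a $\Sigma_{n+1}$-complete set is not $\Sigma_n$, and cofiniteness of a recursively enumerable set is $\Sigma_3$-complete.

The \emph{effective VC dimension} of $\HH$ is the least $v$ for which some algorithm, given $v+1$ distinct points, outputs a labelling of them that no $h\in\HH$ realizes. It is finite if and only if $\HH$ is CPAC learnable \citep{ste22,dkrs23}.

\paragraph{Useful facts.}
The first fact is the sample compression bound of \citet{lw86}. Both parts follow from a union bound over tuples of positions.

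\begin{fact}\label{fact:comp}
Suppose every $q$-tuple of examples determines a subset of $\X\times\Y$. For $S\sim D^m$ with $m\ge2$, let $\mathcal C$ be the family of sets determined by $q$-tuples from $S$, and let $\widehat D$ be the empirical distribution. Then
\[
\E\max_{C\in\mathcal C:\ \widehat D(C)=0}D(C)=O\Big(\frac{q\log m}m\Big),\qquad
\E\max_{C\in\mathcal C}|D(C)-\widehat D(C)|=O\Big(\sqrt{\frac{q\log m}m}\Big).
\]
\end{fact}

\begin{fact}[\citealp{hs26}, Theorem 1, integrated over $\delta$]\label{fact:hs}
For every class of VC dimension $v$ and every perturbation type, some learner, not necessarily computable, has agnostic rate $O(\sqrt{(v+1)/m})$. The constant is universal.
\end{fact}

\section{Warm-up: Settings in Which a Dimension Exists}\label{sec:warm}

We begin with the positive entries of Table~\ref{tab}. The dimension of \citet{mhs22} asks whether leave-one-out predictions can be robustly correct on two thirds of every robustly realizable sample. We ask for these predictions to be computable.

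\begin{definition}[Computable one-inclusion dimension]
For $d\ge1$, a \emph{$d$-witness} for $\HH$ is a function $w:(\X\times\Y)^d\times\X\to\Y$ such that every robustly realizable sample $S=((x_i,y_i))_{i=1}^{d+1}$ satisfies
\[
\sum_{i=1}^{d+1}\ell^\U\big(w(S_{-i},\cdot),x_i,y_i\big)\le\frac{d+1}3 .
\]
Let $\cD(\HH)$ be the least $d$ that admits a total computable $d$-witness, or $\infty$ if there is none.
\end{definition}

\begin{theorem}\label{thm:positive}
Let $\U$ be DR and let $d=\cD(\HH)$.
\begin{enumerate}
\item[(i)] $\HH$ is $\U$-robustly CPAC learnable in the realizable setting if and only if $d<\infty$. For $m\ge2$, every computable learner has rate at least $\min\{1,(d-3)/m\}/24$, and some computable learner has rate $O(d\log^2m/m)$.
\item[(ii)] If $\U$ has decidable overlaps, then $\HH$ is $\U$-robustly CPAC learnable in the agnostic setting if and only if $d<\infty$. The rate $O(\sqrt{d/m}\,\log m)$ is then attainable.
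\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:balls}
If $\U$ has decidable overlaps, then every class of finite effective VC dimension $v$ is $\U$-robustly CPAC learnable in the agnostic setting, with rate $O(\sqrt{(v+1)/m})$.
\end{proposition}

The proofs are in Appendix~\ref{app:warm}. The difficulty in (i) is that the witness has to be boosted although its robust loss cannot be evaluated. We postpone the boosting to prediction time, and label a point $z$ using only the perturbations up to $z$. With decidable overlaps, the learner can instead replace $\U$ by a finite perturbation type that has the same overlaps on most of the distribution.

Proposition~\ref{prop:balls} shows that the undecidable overlaps in the agnostic separation of \citet[Section 4.1]{glu24} are unavoidable.

\section{Computable Robust Learners Can Be Arbitrarily Slow}\label{sec:slow}

From now on we treat two settings in parallel:
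\begin{itemize}
\item[(A)] agnostic learning with a DR perturbation type;
\item[(R)] realizable learning with an RER perturbation type.
\end{itemize}
Our classes will be easy once either computability or robustness is dropped.

\begin{definition}[Simple class]
Given $\U$, a class $\HH$ is \emph{statistically simple} if both $\HH$ and the loss class $\{\ell^\U(h,\cdot,\cdot):h\in\HH\}$ have VC dimension at most $1$. It is \emph{simple} if, in addition, it has an index and a computable ERM for the non-robust loss.
\end{definition}

By uniform convergence, a simple class is properly CPAC learnable and properly $\U$-robustly PAC learnable, in both cases with agnostic rate $O(1/\sqrt m)$.

\begin{theorem}\label{thm:rates}
In each of the settings (A) and (R) there is a perturbation type $\U$ with the following properties.
\begin{enumerate}
\item[(i)] For every nondecreasing function $g$ from positive integers to positive integers, there is a statistically simple, $\U$-robustly CPAC learnable class on which every computable learner $\A$ has
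\[
m_\A\big(1/(37k)\big)>g(k)\quad\text{for all large }k,
\]
while some computable learner has $m_\A(20/k)\le k^2(6g(k)+2k)$ for all $k$. If $g$ is computable, the class is simple.
\item[(ii)] Some simple class is $\U$-robustly CPAC learnable, but for no computable learner is $k\mapsto m_\A(1/k)$ bounded by a computable function.
\item[(iii)] For every $\epsilon>0$, some simple class has a computable learner with $m_\A(\epsilon)<\infty$ but is not $\U$-robustly CPAC learnable.
\end{enumerate}
\end{theorem}

A computable predictor must label each point in finite time. A perturbation type can wait for finitely many such labels and only then reveal further perturbations. Section~\ref{sec:games} models one such exchange as a finite game, and Section~\ref{sec:assembly} plays these games against all learners at once.

\subsection{Two finite games}\label{sec:games}

\begin{definition}[Game]\label{def:game}
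A \emph{game} consists of a finite set $V$ of \emph{items} with labels $y(v)\in\Y$, a finite set $Z$ of \emph{sites}, each of them \emph{early} or \emph{late}, and a finite set of \emph{scenarios} that includes an \emph{idle} scenario $\bot$. A scenario $\omega$ specifies a set $U_\omega(v)\subseteq Z$ for each item $v$, and two \emph{benchmarks} $B^0_\omega,B^1_\omega\subseteq V$. A labelling $f:Z\to\Y$ \emph{wins} the items in
\[
W_\omega(f)=\{v\in V: f(z)=y(v)\text{ for all }z\in U_\omega(v)\}.
\]
We require, for all $\omega$, $v$ and $b$, that
\begin{enumerate}
\item[(a)] $U_\bot(v)$ contains only early sites and is contained in $U_\omega(v)$;
\item[(b)] $B^b_\omega\subseteq B^b_\bot$, and the constant labelling $b$ wins every item of $B^b_\omega$ in scenario $\omega$.
\end{enumerate}
The game is \emph{rigid} if every $U_\omega(v)\setminus U_\bot(v)$ contains only late sites.
\end{definition}

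Let $P$ be a distribution on $V\cup\{*\}$, where $*$ stands for all examples outside the game. The \emph{regret} of $f$ is
\[
\reg_\omega(f;P)=\max_{b}P(B^b_\omega)-P(W_\omega(f)).
\]
In setting (A), every pair $(\omega,P)$ is called \emph{admissible}. In setting (R), the pair is admissible if $P(B^b_\omega)=1$ for some $b$. A player sees a sample from $P$, but does not see $\omega$. Put
\[
\eta(k,n,m)=\min\Big\{\frac1k,\ \sqrt{\frac{6n+2k}m}\Big\}.
\]

\begin{lemma}\label{lem:game}
In each setting, given $k,n\ge1$, one can compute a game $G_{k,n}$, rigid in setting (A), and an algorithm $L_{k,n}$ that maps samples to labellings of $Z$, such that the following hold.
\begin{enumerate}
\item[(i)] For all $m\ge1$ and all admissible $(\omega,P)$,
\[
\E_{S\sim P^m}\big(\reg_\omega(L_{k,n}(S);P)\big)_+\le12\,\eta(k,n,m)+8/\sqrt m .
\]
\item[(ii)] For every map $\Phi$ from $V^n$ to labellings of the early sites, there is an admissible $(\omega,P)$, with $P$ rational and supported on $V$, such that
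\[
\E_{S\sim P^n}\ \min_{f\text{ extending }\Phi(S)}\reg_\omega(f;P)\ge\frac1{36k}.
\]
\end{enumerate}
\end{lemma}

The agnostic game has many conflicting pairs of items and a chain of $2k$ further items. The scenarios match up neighbours along the chain in two different ways. A player can prepare for both by giving up one positive item of the chain, of its own choosing. To lose less than that, it has to learn the pairs one by one.

\begin{proof}[Proof of Lemma~\ref{lem:game} in setting (A)]
The items are $p_i^0,p_i^1$ for $i\in[3n]$ and the chain items $c_j^0,c_j^1$ for $j\in[k]$. The superscript is the label, and $V^b$ is the set of items with label $b$. The early sites are $z_1,\dots,z_{3n}$. The late sites are $s_j,s_j'$ for $j\in[k]$. The scenarios are as follows.
\begin{itemize}
\item In $\bot$, the items $p_i^0$ and $p_i^1$ have the single site $z_i$, and chain items have no sites. The benchmarks are $B^0_\bot=V^0$ and $B^1_\bot=V^1\cup\{c_k^0\}$.
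\item Scenario $\sigma$ adds $s_j$ to the sites of $c_j^1$ and $c_j^0$, for each $j\in[k]$. The benchmarks are $B^0_\sigma=V^0$ and $B^1_\sigma=\emptyset$.
\item For each $J\subseteq[3n]$, scenario $J$ starts from $\bot$ and adds $s_j'$ to the sites of $c_{j-1}^0$ and $c_j^1$, for $2\le j\le k$. It also adds $s_1'$ to the sites of $c_1^1$ and of every $p_i^0$ with $i\in J$. The benchmarks are $B^0_J=\emptyset$ and $B^1_J=B^1_\bot\setminus\{p_i^1:i\in J\}$.
\end{itemize}
The item $c_k^0$ has no sites in $\bot$ or in $J$, so condition (b) holds. This is therefore a rigid game, with $|V|=6n+2k$.

\emph{Part (i).} Let $\widehat P$ be the empirical distribution. The algorithm uses one of two rules.

If $\sqrt{|V|/m}\le1/k$, it sets $f(s_j)=0$ and $f(s_j')=1$ for all $j$, and lets $f(z_i)$ be a label $b$ that maximizes $\widehat P(p_i^b)$. This wins every chain item in a benchmark. If a benchmark contains one of $p_i^0,p_i^1$, then it does not contain the other, and in that scenario both have $z_i$ as their only site. So $f$ wins the empirically heavier of the two. The regret is at most $\sum_{v\in V}|P(v)-\widehat P(v)|$, whose expectation is at most $\sum_v\sqrt{P(v)/m}\le\sqrt{|V|/m}$.

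Otherwise the algorithm outputs one of the labellings $f_{j,b}$, for $j\in[k]$ and $b\in\Y$, given by
\[
f_{j,b}(z_i)=b,\qquad
f_{j,b}(s_l)=\begin{cases}b&l<j\\0&l\ge j,\end{cases}\qquad
f_{j,b}(s_l')=\begin{cases}b&l\le j\\1&l>j.\end{cases}
\]
Let $F_j$ consist of all items $p_i^0,p_i^1$ and all $c_l^0,c_l^1$ with $l<j$. In every scenario:
\begin{itemize}
\item all sites of items in $F_j$ are labelled $b$, so $f_{j,b}$ wins $F_j\cap V^b$;
\item $f_{j,b}$ wins every benchmark item outside $F_j\cup\{c_j^1\}$, since such an item either has no sites, or is $c_l^0$ with $l\ge j$ in $\sigma$, or is $c_l^1$ with $l>j$ in some $J$;
\item $B^{b'}_\omega\cap F_j\subseteq V^{b'}$ for both $b'$, because $c_k^0\notin F_j$.
\end{itemize}
Hence
\[
\reg_\omega(f_{j,b};P)\le P(c_j^1)+\max_{b'}P(F_j\cap V^{b'})-P(F_j\cap V^b).
\]
The algorithm picks $j$ with $\widehat P(c_j^1)\le1/k$, and then $b$ maximizing $\widehat P(F_j\cap V^b)$. Order $V\cup\{*\}$ as
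\[
p_1^0,\dots,p_{3n}^0,\ c_1^0,\dots,c_k^0,\ p_1^1,\dots,p_{3n}^1,\ c_1^1,\dots,c_k^1,\ *.
\]
All sets in the bound are intervals in this order. So the regret is at most $1/k+3\Delta$, where $\Delta$ is the largest value of $|P-\widehat P|$ on an interval. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{mas90} gives $\Pr(\Delta>2u)\le2e^{-2mu^2}$. Thus $3\,\E\Delta\le3\sqrt{2\pi/m}\le8/\sqrt m$.

\emph{Part (ii).} Let $\mu=1/(2k+1)$. For $J\subseteq[3n]$, let $P_J$ give mass $\mu$ to each chain item, and mass $\mu/(3n)$ to each $p_i^0$ with $i\in J$ and each $p_i^1$ with $i\notin J$. For a labelling $f$, put
\[
\rho=\frac{|J|}{3n},\qquad
\alpha=\frac{|\{i\notin J:f(z_i)=0\}|}{3n},\qquad
\beta=\frac{|\{i\in J:f(z_i)=1\}|}{3n}.
\]
These numbers depend on $f$ only through the early sites.

In scenario $\sigma$, the benchmark $B^0_\sigma$ has mass $(k+\rho)\mu$. The labelling wins at most one of $c_j^0,c_j^1$ for each $j$, and mass at most $(1-\alpha-\beta)\mu$ outside the chain. So
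\begin{equation}\label{eq:sigma}
\reg_\sigma(f;P_J)\ge(\rho-1+\alpha+\beta)\mu .
\end{equation}
In scenario $J$, the benchmark $B^1_J$ has mass $(k+1)\mu+(1-\rho)\mu$. For each $j\in[k]$, the labelling wins mass at most $\mu$ among the items that have the site $s_j'$. Among the remaining items it wins $c_k^0$, and mass $(1-\rho-\alpha)\mu$ from the $p_i^1$. So
\begin{equation}\label{eq:J}
\reg_J(f;P_J)\ge\alpha\mu .
\end{equation}

Now put each $i$ into $J$ independently with probability $3/4$, draw $S\sim P_J^n$, and label the early sites by $\Phi(S)$. At least $2n$ indices $i$ have neither $p_i^0$ nor $p_i^1$ in $S$. Given $S$, each of them still lies in $J$ with probability $3/4$. Whichever label $z_i$ receives, such an index contributes $\frac34\cdot\frac1{3n}$ to the expectation of $3\alpha+\beta$. Therefore
\[
\E\big[(\rho-1+\alpha+\beta)+2\alpha\big]\ge-\tfrac14+\tfrac12=\tfrac14 .
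\]
So for some fixed $J$, the right side of \eqref{eq:sigma} or of \eqref{eq:J} has expectation at least $\mu/12\ge1/(36k)$.
\end{proof}

In the realizable setting the benchmark makes no errors, and the chain is of no use. We replace it by a graph with coloured edges in which every set of colours is about as sparse as the whole graph. The proof of the next lemma is a union bound, given in Appendix~\ref{app:graph}.

\begin{lemma}\label{lem:graph}
For all $k,N\ge1$ there are disjoint vertex sets $Q_0,Q_1$ of a common size $M$, and matchings $E_1,\dots,E_N$ between them with $M/k$ edges each, with the following property. For every $C\subseteq[N]$, the multigraph $\bigsqcup_{i\in C}E_i$ has an orientation $O_C$ with all out-degrees at most $12|C|/k+3$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:game} in setting (R)]
Find the objects of Lemma~\ref{lem:graph} for $N=2n$ by exhaustive search. The items are $p_i^0,p_i^1$ for $i\in[2n]$, labelled by their superscripts. The sites are the edges of $\bigsqcup_iE_i$, and all of them are early. In $\bot$ no item has a site, and both benchmarks equal $V$.

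The other scenarios are the pairs $\omega=(u,\xi)$ of a vertex $u$ and a vector $\xi\in\Y^{2n}$. Let $b$ be such that $u\in Q_b$. If $u$ lies on an edge $z\in E_i$, then $U_\omega(p_i^b)=\{z\}$. All other items have no sites. The benchmarks are $B^b_\omega=\{p_i^{\xi_i}:i\in[2n]\}$ and $B^{1-b}_\omega=\emptyset$. The constant labelling $b$ wins every item, so this is a game.

\emph{Part (i).} Let $C(S)$ be the set of indices $i$ for which $p_i^0$ or $p_i^1$ occurs in $S$. The algorithm labels an edge $z\in E_i$ as follows. If exactly one of $p_i^0,p_i^1$ occurs in $S$, then $z$ receives the label of that item. Otherwise $z$ receives the label $b'$ such that its head in $O_{C(S)\cup\{i\}}$ lies in $Q_{b'}$.

In $\bot$ the regret is $0$. Consider an admissible pair with scenario $(u,\xi)$, where $u\in Q_b$. The regret is then the probability of not winning a fresh item. Draw $S\sim P^{m+1}$, and call an entry of $S$ \emph{lost} if the labelling computed from the other $m$ entries does not win it.

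A lost entry is an item $p_i^b$ such that $u$ lies on an edge $z\in E_i$ labelled $1-b$. The index $i$ occurs in no other entry, since otherwise $z$ would be labelled $\xi_i=b$. So the orientation used for $z$ is $O_{C(S)}$, which is the same for all lost entries, and in it $z$ points away from $u$. Distinct lost entries have distinct indices and hence distinct edges. Their number is thus at most $\min\{12(m+1)/k+3,\ 2n\}$. By exchangeability, the expected regret is at most
\[
\min\{12/k+3/m,\ 2n/m,\ 1\}\le12\,\eta(k,n,m)+8/\sqrt m .
\]

\emph{Part (ii).} Choose $u$ and $\xi$ independently and uniformly, and let $P$ be uniform on $\{p_i^{\xi_i}:i\in[2n]\}$. This pair is admissible. Condition on $S\sim P^n$, let $f=\Phi(S)$, and fix $i\notin C(S)$. Then $u$ and $\xi_i$ are still independent and uniform. For $z\in E_i$, put $b=1-f(z)$. With probability $1/(4M)$, the vertex $u$ is the endpoint of $z$ in $Q_b$ and $\xi_i=b$. In that case $f$ does not win $p_i^{\xi_i}$. These events are disjoint for the $M/k$ edges of the matching $E_i$, so $f$ fails on $p_i^{\xi_i}$ with probability at least $1/(4k)$. At least half of all indices lie outside $C(S)$. The expected regret is therefore at least $1/(8k)$, and some fixed $(u,\xi)$ attains this bound.
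\end{proof}

\subsection{From games to a learning problem}\label{sec:assembly}

Fix one of the two settings. Let $\A_1,\A_2,\dots$ enumerate the partial computable functions $(\X\times\Y)^*\times\X\to\Y$, and let
\[
\Gamma=\{(e,k,n):1\le e\le k,\ n\ge1\}.
\]
The triple $\gamma=(e,k,n)$ plays $G_{k,n}$ against $\A_e$ on its own part of the domain.

\paragraph{The domain.}
The domain $\X$ is the disjoint union of blocks $\X_\gamma$, for $\gamma\in\Gamma$. The block $\X_\gamma$ contains
\begin{itemize}
\item a point $\pt v$ for each item $v$ of $G_{k,n}$, and \emph{guards} $\pt{v,t}$ for all $t\in\N$;
\item a point $\pt z$ for each early site $z$;
\item points $\pt{z,t}$ for each late site $z$ and all $t\in\N$.
\end{itemize}
We identify the item $v$ with the labelled example $(\pt v,y(v))$.

\paragraph{The perturbation type.}
For $\gamma=(e,k,n)$, consider the following procedure.
\begin{enumerate}
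\item Run $\A_e$ on all inputs whose code is at most $k+n$.
\item Compute $\Phi(S)(z)=\A_e(S,\pt z)$ for all $S\in V^n$ and all early sites $z$.
\item Search for a pair $(\omega,P)$ as in Lemma~\ref{lem:game}(ii), and output it.
\end{enumerate}
If the procedure halts, let $T_\gamma$ be its running time and $\omega_\gamma$ the scenario it outputs. Otherwise let $T_\gamma=\infty$ and $\omega_\gamma=\bot$. If $\A_e$ is total, the procedure halts for all $k$ and $n$. If $\A_e$ is not total, then by step 1 it halts for only finitely many pairs $(k,n)$.

For an item $v$ of block $\gamma$, let $\U(\pt v)$ consist of $\pt v$, all guards $\pt{v,t}$, the points $\pt z$ for early $z\in U_{\omega_\gamma}(v)$, and the points $\pt{z,T_\gamma}$ for late $z\in U_{\omega_\gamma}(v)$. For every point $x$ not of the form $\pt v$, let $\U(x)=\X$.

By Definition~\ref{def:game}(a), the halting of the procedure only adds points to $\U(\pt v)$, so $\U$ is RER. In setting (A) it is DR. Indeed, by rigidity the membership of $\pt z$ does not depend on the scenario, and the membership of $\pt{z,t}$ is decided by running the procedure for $t$ steps.

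\paragraph{The classes.}
Let $\tau:\Gamma\to\N\cup\{\infty\}$ be any function. We think of $\tau(\gamma)$ as the time at which block $\gamma$ expires, and call $\gamma$ \emph{active} if $\tau(\gamma)=\infty$. Let $\omega_\gamma[t]$ be $\omega_\gamma$ if $T_\gamma\le t$, and $\bot$ otherwise.

Let $h_*$ label each $\pt v$ by $y(v)$, each guard $\pt{v,t}$ by $1-y(v)$, and all other points by $0$. For $b\in\Y$, the hypothesis $h_{\gamma,b}$ is obtained from $h_*$ by two changes inside $\X_\gamma$:
\begin{itemize}
\item all points $\pt z$ and $\pt{z,t}$ receive the label $b$;
\item the guard $\pt{v,t}$ receives the label $y(v)$ if $t<\tau(\gamma)$ and $v\in B^b_{\omega_\gamma[t]}$.
\end{itemize}
Put $\HH_\tau=\{h_{\gamma,b}:\gamma\in\Gamma,\ b\in\Y\}$. Note that $\U$ does not depend on $\tau$.

\begin{lemma}\label{lem:class}
If $\gamma$ is active, then $h_{\gamma,b}$ has robust loss $0$ exactly on the items of $B^b_{\omega_\gamma}$ in block $\gamma$. Otherwise it has robust loss $1$ everywhere. The class $\HH_\tau$ is statistically simple. If the relation $\tau(\gamma)\le t$ is decidable, then $\HH_\tau$ is simple, and an index for it can be computed from a decision procedure.
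\end{lemma}

\begin{proof}
The function $h_{\gamma,b}$ takes both values and labels each $\pt v$ by $y(v)$. So it can have robust loss $0$ only on items. It labels all guards of $v$ correctly if and only if $v$ belongs to block $\gamma$, this block is active, and $v\in B^b_{\omega_\gamma}$. Here we use $B^b_{\omega_\gamma}\subseteq B^b_\bot$. In that case it also labels the remaining points of $\U(\pt v)$ correctly, by Definition~\ref{def:game}(b).

If two points were shattered, three distinct hypotheses would differ from $h_*$ on the first only, on the second only, and on both. The last of these puts the two points in one block. But only two hypotheses differ from $h_*$ in that block. So $\VC(\HH_\tau)\le1$. The same argument applies to the loss class, with the constant $1$ in place of $h_*$.

If $\tau(\gamma)\le t$ is decidable, then $h_{\gamma,b}(x)$ is computable from $(\gamma,b,x)$. An ERM need only compare the hypotheses of the blocks that meet the sample and one further hypothesis.
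\end{proof}

\begin{proposition}\label{prop:assembly}
For every $\tau$, the following hold for $\HH_\tau$ and $\U$.
\begin{enumerate}
\item[(i)] If $\A_e$ is total and $(e,k,n)$ is active, then $\rate_{\A_e}(n)\ge1/(36k)$.
\item[(ii)] For every $a\ge1$ there is a computable learner $\A$ with
\[
\rate_\A(m)\le8/\sqrt m+12\sup\{\eta(k,n,m):(e,k,n)\text{ is active and }e\ge a\},
\]
where $\sup\emptyset=0$.
\item[(iii)] Suppose that for some $a$, each pair $(e,k)$ with $e\ge a$ belongs to only finitely many active triples. Then $\HH_\tau$ is $\U$-robustly CPAC learnable.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The procedure for $\gamma=(e,k,n)$ outputs a pair $(\omega_\gamma,P)$. View $P$ as a distribution on the items of block $\gamma$. By Lemma~\ref{lem:class}, the optimal robust risk in $\HH_\tau$ is $1-\max_bP(B^b_{\omega_\gamma})$, which is $0$ in setting (R). For $S\in V^n$, let $f$ record the labels that $\A_e(S)$ gives to the points $\pt z$ and $\pt{z,T_\gamma}$. Then $f$ extends $\Phi(S)$, and $\A_e(S)$ has robust loss $1$ on every item outside $W_{\omega_\gamma}(f)$. So its excess risk is at least $\reg_{\omega_\gamma}(f;P)$, and the choice of $(\omega_\gamma,P)$ gives the claim.

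(ii) For each $e<a$, the learner's program records whether $\A_e$ is total. If it is not, the program also records the finitely many triples $(e,k,n)$ whose procedure halts. With this finite information, the learner can compute $\omega_\gamma$ whenever $e<a$.

Given $S\sim D^m$ and a block $\gamma=(e,k,n)$, replace by $*$ every example that is not an item of this block. This gives an i.i.d.\ sample $S_\gamma$ from a distribution $P_\gamma$ on $V\cup\{*\}$. If $e\ge a$, let $f_\gamma=L_{k,n}(S_\gamma)$. If $e<a$, let $f_\gamma$ be a constant $b$ that maximizes the empirical mass of $B^b_{\omega_\gamma}$. In the second case the regret is at most the sum of the estimation errors of the two benchmarks, which has expectation at most $1/\sqrt m$.

On $\X_\gamma$, the predictor $\A(S)$ labels $\pt v$ and its guards by $y(v)$, and labels $\pt z$ and $\pt{z,t}$ by $f_\gamma(z)$. This is a total computable rule, and it has robust loss $0$ on $W_{\omega_\gamma}(f_\gamma)$. By Lemma~\ref{lem:class},
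\[
\R_\U(\A(S);D)-\R_\U(h_{\gamma,b};D)\le
\begin{cases}\reg_{\omega_\gamma}(f_\gamma;P_\gamma)&\text{if $\gamma$ is active,}\\0&\text{otherwise.}\end{cases}
\]
Some $h_{\gamma,b}$ has optimal robust risk, because only finitely many blocks have mass above any given positive number. For this $\gamma$, the pair $(\omega_\gamma,P_\gamma)$ is admissible. The bound now follows from Lemma~\ref{lem:game}(i) if $e\ge a$, and from the estimate above if $e<a$.

(iii) Fix $K$. Triples with $k\ge K$ have $\eta(k,n,m)\le1/K$. Since $e\le k$, only finitely many active triples have $e\ge a$ and $k<K$, and for each of them $\eta(k,n,m)\to0$. So the bound in (ii) tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
In each part we name the set of active triples and put $\tau=0$ outside it. By Lemma~\ref{lem:class}, the class is statistically simple, and it is simple when this set is decidable.

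(i) Let $(e,k,n)$ be active if $n\le g(k)$. A total $\A_e$ has $\rate_{\A_e}(g(k))\ge1/(36k)$ for all $k\ge e$, which gives the lower bound. If $m\ge K^2(6g(K)+2K)$, then every active triple has $\eta(k,n,m)\le1/K$, and $8/\sqrt m\le8/K$. So the learner of Proposition~\ref{prop:assembly}(ii) with $a=1$ has rate at most $20/K$.

(ii) Let $(e,k,n)$ be active if one of the first $k$ Turing machines halts on the empty input after exactly $n$ steps. This is decidable, and the class is learnable by Proposition~\ref{prop:assembly}(iii). For a total $\A_e$ and $k\ge e$, the number $m_{\A_e}(1/(37k))$ exceeds the running time of each halting machine among the first $k$. A computable bound on it would decide the halting problem.

(iii) Choose $K>12/\epsilon$, and let $(e,k,n)$ be active if $k\ge K$. Some computable learner has rate at most $12/K+8/\sqrt m$. But every total $\A_e$ has rate at least $1/(36\max\{e,K\})$ at every sample size.
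\end{proof}

\begin{remark}\label{rem:partial}
In setting (R), one might allow learners to diverge on samples that are not robustly realizable. Theorem~\ref{thm:rates} still holds. Delete step 1 of the procedure, which is needed only when $a>1$. If step 2 diverges for an active block, then this block is idle and every sample of its items is robustly realizable. So $\A_e$ is not a learner even in the weaker sense.
\end{remark}

\section{No Dimension Characterizes Robust CPAC Learning}\label{sec:nodim}

Throughout this section, the setting is (A) or (R), and $\U$ is the corresponding perturbation type from Section~\ref{sec:assembly}. Since $\U$ is fixed, the dimensions that we exclude may be tailored to it.

\subsection{Dimensions that bound the sample complexity}

The following statement excludes what \citet{lb23} call a weak sample complexity dimension. Neither the dimension nor the bound is assumed to be computable.

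\begin{corollary}\label{cor:quant}
There are no maps $\dim$ from classes to $\N\cup\{\infty\}$ and $F:\N\times(0,1)\to\N$ such that every $\U$-robustly CPAC learnable class $\HH$ has $\dim(\HH)<\infty$ and a computable learner with $m_\A(\epsilon)\le F(\dim(\HH),\epsilon)$ for all $\epsilon$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rates}(i) to $g(k)=1+\max\{F(d,1/(37j)):d\le k,\ j\in[k]\}$. The resulting class is learnable, so it has some finite dimension $d$. Yet every computable learner has $m_\A(1/(37k))>g(k)>F(d,1/(37k))$ for all large $k$.
\end{proof}

\subsection{Dimensions defined by computable witnesses}

A dimension could still separate the learnable classes from the others without giving any rate. To exclude this, we determine the logical complexity of learnability.

\begin{theorem}\label{thm:sigma5}
The set of indices of $\U$-robustly CPAC learnable classes is $\Sigma_5$-complete. Hardness holds already for simple classes.
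\end{theorem}

\begin{proof}
Membership in $\Sigma_5$ comes from unfolding the definition, which we do in Appendix~\ref{app:sigma5}. For hardness, write an arbitrary $\Sigma_5$ set as
\[
\Lambda=\{x:\exists a\ \forall j\ \Theta(x,a,j)\},
\]
where $\Theta$ is $\Sigma_3$. The predicate
\[
\Psi(x,e,k)\iff\exists a\le e\ \forall j\le k\ \Theta(x,a,j)
\]
is also $\Sigma_3$. Since cofiniteness is $\Sigma_3$-complete, there are uniformly recursively enumerable sets $C_{x,e,k}$ such that $C_{x,e,k}$ is cofinite exactly when $\Psi(x,e,k)$ holds. Let $\tau_x(e,k,n)$ be the step at which $n$ is enumerated into $C_{x,e,k}$, or $\infty$ if this never happens. Thus $(e,k,n)$ is active exactly when $n\notin C_{x,e,k}$. By Lemma~\ref{lem:class}, the class $\HH_{\tau_x}$ is simple, and an index for it is computable from $x$.

Suppose $x\in\Lambda$, and let $a$ satisfy $\forall j\,\Theta(x,a,j)$. Then $\Psi(x,e,k)$ holds for all $e\ge a$ and all $k$. By Proposition~\ref{prop:assembly}(iii), $\HH_{\tau_x}$ is learnable.

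Suppose $x\notin\Lambda$, and let $\A_e$ be total. For each $a\le e$ there is some $j_a$ for which $\Theta(x,a,j_a)$ fails. Choose $k\ge\max\{e,j_0,\dots,j_e\}$. Then $\Psi(x,e,k)$ fails, so $(e,k,n)$ is active for infinitely many $n$. By Proposition~\ref{prop:assembly}(i), the rate of $\A_e$ does not tend to $0$. So $\HH_{\tau_x}$ is not learnable.
\end{proof}

We now formalize the pattern shared by the effective dimensions in the literature.

\begin{definition}[Witness dimension]
A \emph{witness dimension} is given by a relation $\mathsf{Valid}(\HH,k,c,o)$, where $c\in\N$ codes a finite configuration and $o\in\N\cup\{\uparrow\}$ is an answer, with $\uparrow$ standing for divergence. On classes that have an index, the relation must agree with a $\Pi_3$ predicate of that index and $k,c,o$. The dimension of $\HH$ is the least $k$ for which some partial computable $w$ satisfies $\mathsf{Valid}(\HH,k,c,w(c))$ for all $c$, or $\infty$ if there is none.
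\end{definition}

For the effective VC dimension, $\mathsf{Valid}$ says that $o$ is a labelling of the points in $c$ that no hypothesis realizes. This is $\Pi_1$, as is the condition for the effective Littlestone dimension. For the computable robust shattering dimension of \citet{glu24}, it says that either $c$ admits no robustly shatterable set, or every hypothesis errs on some perturbation of the labelled points selected by $o$. This is $\Pi_2$. So the definition allows one more quantifier than these dimensions use.

\begin{corollary}\label{cor:qual}
No witness dimension is finite on exactly those simple classes that are $\U$-robustly CPAC learnable.
\end{corollary}

\begin{proof}
Finiteness of the dimension says that there are $k$ and a program $w$ such that, for all $c$ and $o$, either $w(c)\ne o$ or $\mathsf{Valid}(\HH,k,c,o)$. This is $\Sigma_4$. The reduction in Theorem~\ref{thm:sigma5} would then make every $\Sigma_5$ set $\Sigma_4$.
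\end{proof}

In contrast, $\cD(\HH)<\infty$ is a $\Sigma_3$ condition. Robust realizability of a sample is $\Sigma_2$, and the inequality required of a witness is $\Pi_1$, so being a total $d$-witness is $\Pi_2$. Together with Theorem~\ref{thm:positive}, and since DR perturbation types are RER, this completes Table~\ref{tab}.

\section{Conclusion}

Computability and robustness each leave classification with a characterizing dimension and polynomial sample complexity. We have shown that together they do not, even for improper learners and classes of VC dimension one. The insufficiency of the computable robust shattering dimension therefore cannot be repaired by a better definition of the same kind. What restores a characterization is an assumption on the perturbation type: decidable membership in the realizable setting, and decidable overlaps in the agnostic setting. Our counterexamples are built by diagonalization, and we do not know whether a naturally occurring perturbation type has intermediate rates.

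\appendix

\section{Proofs from Section~\ref{sec:warm}}\label{app:warm}

\subsection{Useful lemmas}

The first lemma adapts the conversion of learners into orientations by \citet{mhs22}.

\begin{lemma}\label{lem:nec}
If a computable learner $\A$ has realizable rate $\epsilon\le1/24$ at some sample size $m\ge2$, then $\cD(\HH)\le24m\epsilon+3$.
\end{lemma}

\begin{proof}
Let $d=\lceil24m\epsilon\rceil+2$, so $d\le2m$. Given a sample $T$ of size $d$, draw $m$ of its entries independently. Positions $2,\dots,d$ have probability $1/(2m-1)$ each, and position $1$ has the remaining probability. Let $w(T,z)$ be the more likely prediction of $\A$ at $z$ on the drawn sample. This is a total computable function.

Let $S$ be robustly realizable of size $d+1$. Consider $m$ draws from the distribution that gives mass $1/(2m)$ to each of the positions $2,\dots,d+1$ and the rest to position $1$. For $i\ge2$, the draws avoid position $i$ with probability at least $1/2$. Conditioned on this, their law is the one that defines $w(S_{-i},\cdot)$. So if $w(S_{-i},\cdot)$ errs at some $z\in\U(x_i)$, then $\A$ errs at $z$ with probability at least $1/4$. Each such $i$ contributes at least $1/(8m)$ to the expected robust risk of $\A$. Counting position $1$ as well, there are at most $8m\epsilon+1\le(d+1)/3$ errors.
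\end{proof}

From now on let $w$ be a computable $d$-witness, let $m\ge2$, and put $K=\lceil113\ln m\rceil$. The \emph{experts} of a sample are the predictors $w(T,\cdot)$, where $T$ ranges over the $d$-tuples of its entries. The next lemma is the standard minimax argument for sample compression \citep[see][]{dmy16}.

\begin{lemma}\label{lem:votes}
Every nonempty robustly realizable sample of size at most $m$ has a list of $K$ experts such that, on each entry, at most $2K/5$ of them have robust loss $1$.
\end{lemma}

\begin{proof}
For every distribution $P$ on the entries, exchangeability gives $\E_{T\sim P^d}\R_\U(w(T,\cdot);P)\le1/3$. By the minimax theorem, some distribution over experts has expected robust loss at most $1/3$ on every entry. Draw $K$ experts from it. By Hoeffding's inequality, the list fails with probability at most $me^{-2K/225}<1$.
\end{proof}

Suppose now that $\U$ has decidable overlaps. Given $M$, we can compute a finite set $Z_M\supseteq\{0,\dots,M\}$ that meets every nonempty $\U(x)\cap\U(x')$ with $x,x'\le M$. Put $\U_M(x)=\U(x)\cap Z_M$. Clearly $\ell^{\U_M}\le\ell^\U$.

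\begin{lemma}\label{lem:extend}
From $M$ and $f:Z_M\to\Y$ one can compute a total predictor $\tilde f$ with $\ell^\U(\tilde f,x,y)\le\ell^{\U_M}(f,x,y)$ for all $x\le M$ and $y\in\Y$.
\end{lemma}

\begin{proof}
Let $\tilde f(z)=1$ if and only if $z\in\U(x')$ for some $x'\le M$ such that $f$ is constantly $1$ on $\U_M(x')$. The claim is immediate for $y=1$. For $y=0$, suppose $\tilde f(z)=1$ for some $z\in\U(x)$. Then $\U(x)$ meets $\U(x')$ for such an $x'$. Their intersection contains a point of $Z_M$, and $f$ equals $1$ there. So $\ell^{\U_M}(f,x,0)=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:positive}}

Lemma~\ref{lem:nec} gives the lower bound, and the necessity of $d<\infty$ in both parts. For the upper bounds, split the input into two samples $S$ and $S'$ of size $m$ each, discarding one example if necessary.

\paragraph{Part (i).}
We run a version of Weighted Majority \citep{lw94} over the domain. Give weight $1$ to each of the $m^d$ experts of $S$, and process $z=0,1,2,\dots$ in order.
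\begin{enumerate}
\item Let $\hat y(z)$ be the weighted majority vote at $z$. An entry $(x,y)$ of $S'$ \emph{objects} if $z\in\U(x)$ and $y\ne\hat y(z)$.
\item Predict $1-\hat y(z)$ if some entry objects, and $\hat y(z)$ otherwise.
\item If some unmarked entry objects, mark the first such entry, and multiply by $0.9$ the weight of every expert that voted for $\hat y(z)$.
\end{enumerate}
As $\U$ is DR, the prediction at each $z$ is computed in finite time.

For the analysis, run the procedure with a sample $S'$ of size $m+1$, and let $N$ be the number of entries that are ever marked. Suppose entry $i$ is never marked. Deleting it changes no weight and no vote. We claim that the predictor built from $S'_{-i}$ is correct at every $z\in\U(x_i)$. If $\hat y(z)=y_i$, then no entry objects, because $S'$ is robustly realizable. If $\hat y(z)\ne y_i$, then entry $i$ objects without being marked. So another entry objects, and the prediction is again $y_i$. By exchangeability, the expected robust risk is at most $\E N/(m+1)$.

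Fix a list of $K$ experts for $S$ as in Lemma~\ref{lem:votes}. The learner does not need to find this list. Call an example \emph{bad} if more than $2K/5$ of the listed experts have robust loss $1$ on it. The set of bad examples is determined by $dK$ entries of $S$, and it contains no entry of $S$. By Fact~\ref{fact:comp}, the number $N_0$ of bad entries of $S'$ has expectation $O(d\log^2m)$.

When an entry is marked, every penalized expert has robust loss $1$ on it. So some listed expert is penalized at most $0.4N+N_0$ times. Each marking multiplies the total weight by at most $0.95$. Hence $0.9^{0.4N+N_0}\le m^d\,0.95^N$, which gives $N\le110(d\ln m+N_0)$. Thus $\E N=O(d\log^2m)$.

\paragraph{Part (ii).}
Let $M$ be the largest instance in $S'$, and let $\theta$ be the probability under $D$ that $x>M$. By symmetry, $\E\theta\le1/(m+1)$. Among the majority votes of $K$ experts of $S$, find one, $f$, of least empirical $\U_M$-robust risk on $S$. This is a finite computation. Output $\tilde f$.

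Fix $h\in\HH$. Apply Lemma~\ref{lem:votes} to the entries of $S$ on which $h$ has $\U$-robust loss $0$, if there are any. Some majority vote has robust loss $0$ on all these entries. So the empirical $\U_M$-robust risk of $f$ is at most the empirical $\U$-robust risk of $h$. By Lemma~\ref{lem:extend},
\[
\R_\U(\tilde f;D)-\R_\U(h;D)\le\theta+\Delta+\Delta_h .
\]
Here $\Delta$ is the largest gap between true and empirical $\U_M$-robust risk among the majority votes, and $\Delta_h$ is the gap for the $\U$-robust risk of $h$. As $M$ is independent of $S$, Fact~\ref{fact:comp} gives $\E\Delta=O(\sqrt{d/m}\,\log m)$. Also $\E\Delta_h\le1/\sqrt m$. Letting $\R_\U(h;D)$ tend to its infimum completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:balls}}

Take $S,S',M$ and $\theta$ as in part (ii) above. As in \citet{dkrs23}, compute the set $\HH_M$ of functions on $Z_M$ that avoid, on each set of $v+1$ points, the labelling output by the witness of effective VC dimension. It has VC dimension at most $v$ and contains the restriction of every $h\in\HH$.

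For the finite problem $(Z_M,\HH_M,\U_M)$, a learner on $m$ examples is one of finitely many tables. The rate of a table is the maximum of an explicit Lipschitz function over a simplex, so it can be computed to any precision. We can therefore find a table whose rate is within $1/m$ of the best. By Fact~\ref{fact:hs}, this rate is $O(\sqrt{(v+1)/m})$.

Replace each example of $S$ that has $x>M$ by $(0,0)$. The result is a sample from a distribution $D'$ at total variation distance at most $\theta$ from $D$. Apply the table to obtain $f$, and output $\tilde f$. By Lemma~\ref{lem:extend}, $\R_\U(\tilde f;D)\le\R_{\U_M}(f;D')+\theta$. Moreover, $\R_{\U_M}(h;D')\le\R_\U(h;D)+\theta$ for all $h\in\HH$. So the rate of this learner exceeds the bound for the table by at most $2\,\E\theta\le2/m$. \qed

\section{Proof of Lemma~\ref{lem:graph}}\label{app:graph}

Let $M=k2^{N+1}$. Choose the $E_i$ independently and uniformly among the matchings with $M/k$ edges. Fix a nonempty $C\subseteq[N]$, and put $r=|C|$ and $\lambda=\lceil12r/k\rceil+2\ge3$. Fix a set $A$ of $s\ge1$ vertices, and put $x=s/(2M)\le1$.

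Any $l$ given vertices of $Q_0$ are all covered by $E_i$ with probability at most $k^{-l}$. Given that they are, all their partners lie in $A$ with probability at most $(s/M)^l$. An edge of $\bigsqcup_{i\in C}E_i$ inside $A$ is specified by its index $i$ and its endpoint in $Q_0$, and there are at most $rs$ such pairs. So $A$ spans at least $\lambda s$ of these edges with probability at most
\[
\binom{rs}{\lambda s}\Big(\frac s{kM}\Big)^{\lambda s}
\le\Big(\frac{ers}{\lambda kM}\Big)^{\lambda s}
\le\Big(\frac x2\Big)^{\lambda s}\le\Big(\frac x2\Big)^{3s}.
\]
There are at most $(e/x)^s$ sets of size $s$, and $(e/x)^s(x/2)^{3s}\le x2^{-s}$. Summing over $s$ gives at most $\sum_ss2^{-s}/(2M)\le1/M$. Summing over $C$ gives at most $2^N/M<1$.

So for some choice of matchings, and for every $C$, each set of $s$ vertices spans at most $\lambda s$ edges of $\bigsqcup_{i\in C}E_i$. By Hall's theorem, each edge can be assigned to one of its endpoints so that no vertex receives more than $\lambda$ edges. Orient each edge away from that endpoint. All out-degrees are then at most $\lambda\le12r/k+3$. \qed

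\section{The Upper Bound in Theorem~\ref{thm:sigma5}}\label{app:sigma5}

For fixed $m$, the expectation in the definition of the rate is continuous in $D$ with respect to total variation. So it suffices to consider rational distributions of finite support. In the realizable setting we approximate $D$ within its support, and some hypothesis then has robust risk exactly $0$. Thus $\HH=\{h_i:i\in\N\}$ is learnable if and only if there is $e$ such that $\A_e$ is total and
\[
\forall k\ \exists m_0\ \forall m\ge m_0\ \forall D\ \forall i:\quad
\E_{S\sim D^m}\big(\R_\U(\A_e(S);D)-\R_\U(h_i;D)\big)_+\le1/k .
\]
In the realizable setting, the inequality is required only when $\R_\U(h_i;D)=0$.

Let $\R^s$ be the robust risk computed from the first $s$ enumerated pairs of $\U$. It is computable and nondecreasing in $s$, and on a distribution of finite support it is eventually equal to $\R_\U$. So the inequality is equivalent to the $\Pi_2$ statement
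\[
\forall s\ \exists t:\quad\E_{S\sim D^m}\big(\R^s(\A_e(S);D)-\R^t(h_i;D)\big)_+\le1/k .
\]
The realizable setting adds the $\Sigma_1$ alternative that $\R^t(h_i;D)>0$ for some $t$. Totality of $\A_e$ and being an index of a class are $\Pi_2$ conditions. The quantifier prefix is therefore $\exists\forall\exists\forall\exists$. \qed

\end{document}
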